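# Robust Counterfactuals in School Choice: Worst-Case Limits on Computing Informative Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Mourifié (2025) bound the effects of admission reforms without a parametric model of preferences, and they compute the bounds by integer programming. We show how far this computation can be improved in the worst case. Our markets have $N$ students and $J$ programs, and lists may contain three or more programs. Preferences are restricted by stability and undominated reporting, with or without selectivity, and the reform raises the weight on GPA. Even when all programs use one score, it is NP-hard to distinguish a STEM gender gap that is point identified at zero from one whose sharp bounds cover $[-1+\varepsilon,1-\varepsilon]$. Without any complexity assumption, the smallest linear program that gives sharp bounds for all linear parameters has worst-case size $N^{\Theta(J)}$, for large $J$ and $N$ above a fixed power of $J$. Enumerating all cutoff vectors is thus optimal up to a constant in the exponent. Under the exponential time hypothesis, the same is true of running time.

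**Keywords:** School choice, Partial identification, Sharp bounds, Computational complexity, Extended formulations.

**JEL Classification:** C61, C63, C78, D47.

## 1 Introduction

Admission rules must often be evaluated before they are adopted. In a centralized school choice system, the evaluation requires students' preferences. When rank-order lists are capped in length, the submitted lists reveal only part of those preferences.

One response is to complete the preferences with a model, either of strategic reporting (Agarwal and Somaini, 2018) or of utilities under stability (Fack, Grenet and He, 2019). The counterfactual is then easy to simulate with the deferred acceptance (DA) algorithm, but it inherits the assumptions of the model.

Li and Mourifié (2025), henceforth LM, keep only the comparisons that the data reveal. They obtain sharp bounds on counterfactual outcomes from an integer program, which they first shrink with a generalized DA algorithm. The method works well in their study of the STEM gender gap in Chile.

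Two improvements suggest themselves. The integer program might be replaced by a linear program that extends Baïou and Balinski (2000), a question LM leave for future research. Alternatively, a fast algorithm might deliver bounds that are conservative but close to sharp.

Known hardness results for matching with ties, such as those of Manlove et al. (2002), do not directly answer these questions, because they choose the ties freely. In LM's problem, the unknown comparisons are dictated by an observed assignment, and the new priorities come from a simple reform of the old ones. In this paper, we show that this structure does not permit either improvement in general. Our lower bounds use the behavioral assumptions and the GPA reform of LM's application, and any fixed cap of at least three programs per list.

Our first contribution concerns fast algorithms. Suppose that all programs use the same score. We show that it is NP-hard to tell whether the gender gap is point identified at zero or has sharp bounds covering almost its whole logical range $[-1,1]$. Unless P = NP, every polynomial-time procedure with valid bounds therefore reports almost nothing in some markets where the data determine the answer. The hard markets remain hard when they are replicated, and when a small fixed share of seats is changed.

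Our second contribution concerns linear programming and needs no complexity assumption. Enumerating cutoffs gives an exact linear formulation of size about $N^{J+1}$. For large $J$ and $N$ above a fixed power of $J$, we construct markets in which size $N^{\Omega(J)}$ is necessary. In other markets, every formulation of size below $2^{N^{c}}$, for a constant $c>0$, gives nearly vacuous bounds on the STEM share of some group, although that share is nearly point identified.

Our final contribution concerns markets with a fixed, large number of programs. Under the exponential time hypothesis (ETH), sharp bounds take time $N^{\Omega(J)}$. With a common score, bounds of any fixed accuracy can nonetheless be found from a number of transportation problems that does not depend on $N$. If just one program weights GPA differently, then under ETH even separating point identification from nearly vacuous bounds takes time $N^{\Omega(J)}$.

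These are worst-case results, and they do not call LM's empirical bounds into question.

Section 2 describes the environment. Section 3 builds the markets. Section 4 states the main results and compares them with earlier work. Section 5 concludes. Proofs are in the appendix.

### Notation and preliminaries

For real $z$ and $h>0$, write $[z]_h=\min\{h,\max\{z,0\}\}$. An element of a set is *maximal* for a partial order if no element of the set is ranked above it. The *nonnegative rank* $\operatorname{rank}_+$ of a matrix is the least number of nonnegative rank-one matrices that sum to it. ETH states that, for some $\delta>0$, 3-SAT on $n$ variables cannot be solved in time $O(2^{\delta n})$.

## 2 Framework and revealed preferences

There are $N$ students and a set $\mathcal J$ of $J$ programs with positive integer capacities $q_j$. The outside option $0$ is never full. Student $\omega$ has a GPA $G_\omega$ and an exam result $E_\omega$ in $[0,1]$. Program $j$ ranks students, without ties, by
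$$S_{\omega j}=\alpha_jG_\omega+(1-\alpha_j)E_\omega .$$

A matching is *stable* if no student prefers an option that has an empty seat or enrolls someone with a lower score. When all programs rank students alike, the unique stable matching is the *serial dictatorship*: in order of score, each student takes her favorite option that is not yet full.

Each student submits a list that ends with $0$ and has at most $K$ entries, counting $0$. We fix $K\ge4$ throughout, and constants may depend on $K$. The observed matching $\mu$ is the DA outcome for these lists. A program is *feasible* for $\omega$ if, under $\mu$, it is not full or her score reaches that of its lowest admitted student. Write $j\gg j'$ if $j'$ is feasible for every student for whom $j$ is feasible.

**Definition 1 (Revealed order).** The partial order $\succ^P_\omega$ is the transitive closure of the following comparisons.

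- **(S)** The assignment $\mu(\omega)$ is above every other feasible option.
- **(US)** Listed options are ranked as listed. If the list has fewer than $K$ entries, $0$ is above every unlisted program.
- **(Sel)** A listed program $j$ is above every $j'\ne j$ with $j\gg j'$, unless $j'$ is listed above $j$.

A preference profile is *admissible* if each student's total order extends $\succ^P_\omega$.

These are the comparisons that LM derive from stability, undominated strategies and selectivity (their Propositions 1, 2 and 5). They are consistent, because the list followed by the unlisted programs satisfies all three.

A reform changes the scores. Let $\mathcal D$ be the set of matchings that are stable after the reform for some admissible profile. We write a matching as a 0–1 matrix $d=(d_{\omega j})$. The *sharp bounds* on a parameter $\sum_{\omega,j}\gamma_{\omega j}d_{\omega j}$ are its minimum and maximum over $\mathcal D$. An interval that contains both is *valid*.

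Some programs are labeled STEM. Our leading parameter is the gender gap
$$\theta=\text{share of men in STEM}-\text{share of women in STEM}\in[-1,1],$$
with sharp bounds $[\underline\theta,\overline\theta]$.

**Definition 2 (Markets and the reform).** In a *one-score market*, every program has $\alpha_j=0.2$. In a *two-score market*, one program has $\alpha_j=0.4$ and the others have $\alpha_j=0.2$. The reform replaces each $\alpha_j$ by $\max\{\alpha_j,0.3\}$.

These weights lie in the range observed in Chile, and the reform is the mildest of LM's GPA reforms.

**Remark 1.** In every market we construct, $\mathcal D$ is unchanged if (Sel) is dropped. The lower bounds therefore hold for any restrictions between (S)+(US) and Definition 1. This includes the specification of LM's application, in which (Sel) is one of two permitted alternatives.

## 3 What a reform can encode

We give each student an index $s_\omega$. For a man, set $G_\omega=E_\omega=s_\omega$. For a woman, set $G_\omega=s_\omega+8$ and $E_\omega=s_\omega-2$. A common increasing affine map then places all these numbers in $(0,1)$, and we suppress it.

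Under the weight $0.2$, every score equals the index. The weights $0.3$ and $0.4$ add $1$ and $2$, respectively, to each woman's score. Unless stated otherwise, consecutive indices differ by $3$, so that these bonuses change no ranking.

We count students and seats in *units*. A unit is $M$ seats, or $M$ consecutive students with the same gender and list. The integer $M\ge1$ is arbitrary, and it equals $1$ except in Theorem 1.

We omit the final $0$ from lists. A student *applies* to a listed program if everything above it on her list is full at her turn. Every market contains non-STEM programs $Z_1,\dots,Z_{K-2}$, each with more seats than there are students. Adding students who list only $Z_1$, or programs that nobody lists, lets us balance the genders and adjust $N$ and $J$.

### 3.1 Selectors

Let $T$ be a set of programs, let $e_t$ be the unit vectors of $\mathbb Z^T$, and let $e_0=0$. A *walk* is a sequence $w_i(0),\dots,w_i(m_i)\in\mathbb Z^T$ with steps
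$$w_i(p)-w_i(p-1)=e_{u_i(p)}-e_{v_i(p)},\qquad u_i(p),v_i(p)\in T\cup\{0\}.$$
Extend it to $[0,m_i]$ by linear interpolation. Let $\nu_{it}$ be the number of steps with $v_i(p)=t$.

The *selector* for this walk has two new programs, $A_i$ with capacity $m_i$ and $B_i$ with capacity $m_i+1$. It has the following students.

| Students | Units, by decreasing index | List |
|---|---|---|
| Incumbents (men) | $a_{im_i},\dots,a_{i1}$ | $a_{ip}$ lists $A_i,\ u_i(p)$ |
| Movers (women) | $m_i$ units | $B_i,\ Z_1,\dots,Z_{K-2}$ |
| Waiting students | $b_{i0},b_{i1},\dots,b_{im_i}$ | $b_{i0}$ lists $B_i$; $b_{ip}$ lists $B_i,\ v_i(p)$ |

A market *built from selectors* $1,\dots,k$ orders its students by decreasing index as follows.

1. For $i=1,\dots,k$ come the incumbents and then the movers of selector $i$. For each $i$, their indices are distinct and lie in an interval of length less than $1$.
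2. Next come the waiting students of all selectors.
3. Last come all other students. Each lists one or two programs, and none lists an $A_i$ or a $B_i$.

The only effect of the reform on the ranking is that each selector's movers pass its incumbents. Only movers submit full lists.

**Lemma 1.** *Consider a one-score market built from selectors. With or without (Sel), $\mathcal D$ consists exactly of the following matchings. The movers of each selector $i$ are divided arbitrarily between $A_i$ and $B_i$. Every other student, at her turn, takes the first open option on her list. If $x_i$ units of movers go to $A_i$, then:*

*(i) for $p\ge1$, all of $b_{ip}$ is assigned to $B_i$ if and only if $x_i\ge p$;*

*(ii) selector $i$ sends $\nu_{it}+w_{it}(x_i)-w_{it}(0)$ units of applicants to each $t\in T$;*

*(iii) the position $x=0$ gives the observed matching.*

**Example 1.** Take one selector with $m_1=1$ and $u_1(1)=v_1(1)=Y_1$. If the mover stays at $B_1$, the waiting student $b_{11}$ applies to $Y_1$. If she takes $A_1$, the incumbent applies to $Y_1$ and $b_{11}$ takes her old seat. The data do not reveal her choice, but $Y_1$ receives one applicant in either case.

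### 3.2 Gates

A *gate* with threshold $\lambda\ge0$ and size $h$ is a program with capacity $\lambda+h$, together with a *queue* of $h$ units who list it first. Every other student who lists the program precedes the queue and lists it last.

If $y$ units of those other students apply, the gate rejects exactly
$$[y-\lambda]_h \tag{1}$$
units of its queue. The queue may have a common second choice, which we call the gate's *destination*. Each queue precedes the queue of its destination.

**Example 1 (continued).** Let $Y_1,\dots,Y_L$, with $L$ even, be gates of threshold $0$ and size $2$, each having the next as its destination. The odd queues are women, the even queues are men, and the even programs are STEM. For large $L$, an inflow of $0$, $1$ or $2$ students into $Y_1$ gives a gap near $1$, $0$ or $-1$. In this example the inflow is always $1$, so the gap is point identified.

**Lemma 2.** *Given walks $w_1,\dots,w_k$ and integers $\tau_t$, each $t\in T$ can be made a gate of size $1$ that rejects*
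$$\Big[\sum_i w_{it}(x_i)-\tau_t\Big]_1$$
*units of its queue. This requires at most $|\tau_t|+\sum_i|w_{it}(0)|+1$ further units of students for each $t$.*

### 3.3 Systems of constraints

A *system* has variables $\sigma_1,\dots,\sigma_k$ with finite alphabets $\Sigma_i$, and a set $T_0$ of tests
$$\sum_i\varphi_{it}(\sigma_i)\le\tau_t\qquad(t\in T_0).$$
The numbers $\varphi_{it}(\sigma_i)$ and $\tau_t$ are arbitrary integers of absolute value at most $W$, where $W\ge1$. Variable $i$ is *involved* in test $t$ if $\varphi_{it}$ is not identically zero. Let $\Delta_i$ be the number of such tests.

We add one coordinate for each variable, called its *flag*, with $\tau_t=0$. Let $T$ consist of the tests and the flags. The walk $w_i$ starts with its own flag at $1$ and all other coordinates at $0$. For each symbol $\sigma_i\in\Sigma_i$ in turn, it does three things:

1. It moves the test coordinates to $(\varphi_{it}(\sigma_i))_{t\in T_0}$ along a shortest path of unit steps.
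2. It lowers its flag to $0$.
3. It raises its flag to $1$.

Let $x_i(\sigma_i)$ be the position reached after the second operation. The selectors of these walks and the gates of Lemma 2 form the *module* of the system. Let $\Phi(x)$ be the total number of queue units rejected by its gates.

**Lemma 3.** *The module has $3k+|T_0|$ programs and $O\big(W\sum_i|\Sigma_i|(\Delta_i+1)+W|T_0|\big)$ units of students. Moreover:*

*(i) $\Phi(0)\ge k$;*

*(ii) for integer $x$, $\Phi(x)=0$ if and only if $x=x(\sigma)$ for some $\sigma$ that passes every test;*

*(iii) if every $\sigma$ fails at least $V$ tests, and $\Delta\ge\max\{1,\max_i\Delta_i\}$, then $\Phi(x)\ge\lceil V/\Delta\rceil$ for all real positions $x$.*

The number of programs does not depend on the alphabets. This is what will make the exponents in our lower bounds linear in $J$.

## 4 Limits on counterfactual bounds

### 4.1 Polynomial-time procedures

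Call a student *settled* if she has the same assignment in every matching in $\mathcal D$.

**Theorem 1.** *Fix $\varepsilon\in(0,1)$. Among one-score markets with an observed gap of zero, it is NP-hard to distinguish the following two cases.*

*(a) $\underline\theta=\overline\theta=0$, and at least $(1-\varepsilon)N$ students are settled.*

*(b) $\underline\theta\le-1+\varepsilon$ and $\overline\theta\ge1-\varepsilon$, and at most $\varepsilon N$ students are settled.*

*The markets in the reduction have the same sharp bounds for every unit size $M$. There is also an $\eta>0$, depending only on $\varepsilon$, such that changing their counterfactual capacities by at most $\eta N$ seats in total moves each bound by at most $\varepsilon$.*

The difficulty therefore does not come from small programs or from an exact count of seats. Nor does it come from multiple equilibria, since each admissible profile has a unique stable matching.

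**Corollary 1.** *Suppose P $\ne$ NP and fix $\varepsilon\in(0,1)$.*

*(i) Every polynomial-time procedure that always reports valid bounds reports an interval containing $[-1+\varepsilon,1-\varepsilon]$ in infinitely many one-score markets where the gap is point identified at zero.*

*(ii) Every polynomial-time rule that only fixes the assignments of settled students fixes at most $\varepsilon N$ of them in infinitely many one-score markets where at least $(1-\varepsilon)N$ are settled.*

**Example 1 (continued).** LM's Algorithm 2 counts the mover as a possible entrant of both $A_1$ and $B_1$. Its upper cutoffs therefore correspond to an inflow of $2$ into $Y_1$, which never occurs. This double counting is easy to correct in the example. By Corollary 1, no polynomial-time refinement can always recover the settled assignments, or even a fixed share of them, unless P = NP.

### 4.2 Linear formulations

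A *formulation of size $\Lambda$* is a polyhedron described by $\Lambda$ inequalities, together with an affine map whose image contains $\mathcal D$. Any number of variables and equations is allowed. Optimizing over the image gives valid bounds for every $\gamma$. The formulation is *exact* if these bounds are always sharp, that is, if the image is $\operatorname{conv}\mathcal D$.

A formulation may depend on the data and the reform in any way, so it may incorporate any amount of preliminary screening. It may not depend on $\gamma$.

With known preferences, exact formulations of polynomial size exist (see Faenza and Zhang, 2020). With partial orders, the cutoff description of Azevedo and Leshno (2016) gives the following benchmark.

**Proposition 1.** *For arbitrary partial orders and arbitrary scores without ties, each sharp bound can be computed from $(N+1)^J$ transportation problems. There is an exact formulation of size at most $(J+1)(N+1)^{J+1}$.*

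**Theorem 2.**

*(i) There are constants $c,C>0$ with the following property. For all $J\ge C$ and $N\ge J^C$, there is a one-score market with $N$ students and $J$ programs in which every exact formulation has size at least $N^{cJ}$.*

*(ii) For each $\varepsilon\in(0,1/2)$, there are a constant $c>0$ and arbitrarily large one-score markets with the following property. For every formulation of size less than $2^{N^c}$, some group of students has a STEM share whose sharp bounds lie in $[0,\varepsilon]$, while the formulation's bounds contain $[0,1-\varepsilon]$.*

Part (i) limits any extension of Baïou and Balinski (2000) to LM's setting. Even with auxiliary variables, its worst-case size can improve on cutoff enumeration only by a constant factor in the exponent. The result also limits how few integer variables can suffice.

**Corollary 2.** *In the markets of Theorem 2(i), suppose that a mixed-integer linear program with $\beta$ binary variables, any number of continuous variables and $\Lambda$ inequalities gives sharp bounds for every $\gamma$. Then*
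$$\beta\ge cJ\log_2N-\log_2(\Lambda+1).$$

### 4.3 Markets with few programs

Applications usually have many more students than programs. For fixed $J$, Proposition 1 gives a polynomial-time algorithm, but its degree grows linearly in $J$. Under ETH, this growth is unavoidable.

**Theorem 3.** *Assume ETH. There is a constant $c>0$ such that, for every sufficiently large fixed $J$, no algorithm with running time $O(N^{cJ})$ performs either of the following tasks.*

*(i) Decide whether the gap is point identified in a one-score market with $J$ programs.*

*(ii) For a fixed $\varepsilon\in(0,1)$, distinguish two-score markets with $J$ programs whose gap is point identified at its observed value from those with $\underline\theta\le-1+\varepsilon$ and $\overline\theta\ge1-\varepsilon$.*

The second score in part (ii) cannot be removed.

**Proposition 2.** *Suppose that all programs rank students alike after the reform. For arbitrary partial orders and any $\varepsilon>0$, a valid bound within $\varepsilon N\max_{\omega,j}|\gamma_{\omega j}|$ of each sharp bound can be computed from at most $(\lceil12J^2/\varepsilon\rceil+1)^J$ transportation problems.*

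With equally many men and women, the error in the gap is at most $2\varepsilon$.

**Remark 2.** Under a common ranking, one additional applicant displaces at most $J$ others. Under two rankings, she can change the assignment of almost everyone. Theorem 3(ii) uses this sensitivity, so its markets lack the robustness to capacity changes of those in Theorem 1.

### 4.4 Comparing to existing results

The set $\mathcal D$ is a set of *weakly stable* matchings. When ties may be chosen freely, many optimization problems over such sets are NP-hard, and some are hard to approximate (Manlove et al., 2002). Hardness persists under common rankings (Irving, Manlove and Scott, 2008). Rastegari et al. (2014) study the complexity of possible and necessary matches under partial orders. Aziz et al. (2024) show that membership in the convex hull of weakly stable matchings is NP-complete.

NP-hardness for unrestricted partial orders is therefore known. What Theorem 1 adds is that the orders come from data and the reform is a reweighting. It also separates a single point from almost the entire range, and does so robustly.

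The closest work to Theorem 3 is Boehmer and Heeger (2020). For hospitals and residents with ties, they prove that deciding whether all residents can be stably matched is W[1]-hard in the number of hospitals. They also give algorithms that are polynomial when that number is fixed, and Proposition 1 is an enumeration of this standard kind. Theorem 3 gives an exponent linear in $J$. It does so with a common ranking and, with two rankings, for nearly vacuous bounds.

Lower bounds on linear formulations are known for other matching problems, including stable roommates (Avis and Tiwary, 2017) and quasi-popular matchings (Faenza and Kavitha, 2019). We know of no earlier bound of order $N^{\Omega(J)}$ for weakly stable matchings. Ours combines Lemma 3 with the lifting theorem of Kothari, Meka and Raghavendra (2017). Corollary 2 is an elementary instance of the transfer to mixed-integer programs studied by Cevallos, Weltge and Zenklusen (2017).

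We also borrow four familiar ideas. Mayr and Subramanian (1992) relate stable matchings to circuits. The packing of clauses into large integers follows Pătraşcu and Williams (2010). Lemma 4 is a vacancy-chain argument, as in Blum, Roth and Rothblum (1997). The effect of one extra applicant on the set of stable matchings is the theme of Ashlagi, Kanoria and Leshno (2017).

## 5 Conclusion

Weak assumptions can determine the effect of a reform exactly, while no general fast method can certify it. Under the assumptions of LM's application, and unless P = NP, polynomial-time bounds can be nearly vacuous for a point-identified gap. Exact linear formulations cannot beat cutoff enumeration in the worst case by more than a constant in the exponent. An explanation of the method's success in Chile must therefore use further features of the data.

Two questions remain open. We have not determined the best constant in the exponent. Our constructions also use the information in short lists, so they do not cover bounds based on stability alone.

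## Appendix A: Proofs of Results in Section 3

### A.1 Proof of Lemma 1

**Before the reform.** The incumbents of selector $i$ fill $A_i$. Its movers take $m_i$ units of $B_i$, and $b_{i0}$ later takes the last unit. No program other than the $A_i$ fills before the last mover has chosen. Hence the programs that are infeasible for a mover of selector $i$ are exactly $A_1,\dots,A_i$. By (S), she prefers $B_i$ to every other option outside this set.

The following two orders are admissible for her:
$$B_i,Z_1,\dots,Z_{K-2},0,\text{ the rest}\qquad\text{and}\qquad A_i,B_i,Z_1,\dots,Z_{K-2},0,\text{ the rest}.$$
The first is her list followed by the unlisted programs. The second only moves $A_i$ to the top, and Definition 1 puts nothing above $A_i$. Indeed, (S) does not because $A_i$ is infeasible, and (US) does not because her list is full. Finally, no listed $j$ satisfies $j\gg A_i$, because $j$ is feasible for her and $A_i$ is not.

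Every other student has at most $3<K$ entries on her list. By (US), that list gives all her acceptable programs in their true order.

**After the reform.** Fix an admissible profile and run the serial dictatorship. We use induction on $i$. When the movers of selector $i$ begin to choose, $A_1,\dots,A_{i-1}$ are full and $A_i,B_i$ are empty. Both $A_i$ and $B_i$ are open at each mover's turn, and she ranks every other open option below $B_i$. She therefore takes one of the two. The two orders above realize either choice, independently across movers. The incumbents then fill what remains of $A_i$, which completes the induction.

The rejected incumbents are the lowest $x_i$ units, starting from $a_{i1}$. Program $B_i$ has $x_i+1$ units left. These go to $b_{i0}$ and the next $x_i$ waiting units, which proves (i).

For integer $x_i$, the number of units sent to $t$ is
$$\#\{p\le x_i:u_i(p)=t\}+\#\{p>x_i:v_i(p)=t\}=\nu_{it}+w_{it}(x_i)-w_{it}(0).$$
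The number sent is linear in $x_i$ between consecutive integers, which proves (ii).

At $x=0$, movers and incumbents keep their observed assignments, and the remaining students choose in their original order. This proves (iii). ∎

### A.2 Proof of Lemma 2

Let $\lambda_t=\tau_t+\sum_i(\nu_{it}-w_{it}(0))$. By Lemma 1(ii), the inflow from the selectors minus $\lambda_t$ equals $\sum_iw_{it}(x_i)-\tau_t$.

If $\lambda_t\ge0$, use the threshold $\lambda_t$. Otherwise, use the threshold $0$ and place before the queue $-\lambda_t$ units who list only $t$. In both cases, (1) gives the formula. The count of students follows from $\nu_{it}\ge0$. ∎

### A.3 Proof of Lemma 3

Each variable contributes $A_i$, $B_i$ and a flag, and each test contributes one program. The walk $w_i$ has length at most $|\Sigma_i|(2W\Delta_i+2)$. Together with Lemma 2, this gives the size bounds.

The gate of a flag rejects an amount equal to the flag's value. At $x=0$ all flags equal $1$, which proves (i).

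At an integer position, all flags vanish exactly when $x=x(\sigma)$ for some $\sigma$. The gate of a test then rejects one unit if $\sigma$ fails the test, and nobody otherwise. This proves (ii).

For (iii), let $I$ be the set of variables whose flag equals $1$ at $x$. A walk changes its test coordinates only while its flag equals $1$. Hence, for $i\notin I$, the test coordinates of $w_i(x_i)$ equal $\varphi_{it}(\sigma_i)$ for some symbol $\sigma_i$. Choose $\sigma_i$ arbitrarily for $i\in I$.

The resulting $\sigma$ fails at least $V-\Delta|I|$ tests that involve no variable in $I$. A walk is identically zero on the tests that do not involve it, so each of these gates rejects a full unit. Thus
$$\Phi(x)\ge|I|+\max\{0,V-\Delta|I|\}.$$
The right side is an integer and is at least $V/\Delta$. ∎

## Appendix B: Proofs and Additional Results for Section 4

### B.1 Two standard lemmas

**Lemma 4.** *Fix the preferences and the order of a serial dictatorship. Adding one seat changes the assignments of at most $J$ students. For each program, at most two of these students are assigned to it in one of the two runs. Inserting one student changes the assignments of at most $J$ others.*

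*Proof.* Run the two markets in parallel. Initially, the remaining capacities differ by one seat at a program $j_1$. The runs first treat a student differently when $j_1$ is full in the smaller market and she takes its last seat in the larger one. From then on, $j_1$ is full in both markets.

In the smaller market she takes some option $j_2$. If $j_2=0$, the runs agree afterwards. Otherwise, the surplus seat is now at $j_2$, and the argument repeats. The programs $j_1,j_2,\dots$ are distinct, and the $p$-th affected student receives $j_p$ in one run and $j_{p+1}$ in the other. This proves the first two claims.

An inserted student does not affect her predecessors and removes at most one seat from her successors. This proves the last claim. ∎

**Lemma 5.**

*(i) (Yannakakis, 1991.) Suppose that affine functions $\psi_\xi$ are nonnegative on a polyhedron with $\Lambda$ inequalities, and that the points $p_\sigma$ lie in it. Then the matrix $(\psi_\xi(p_\sigma))$ has nonnegative rank at most $\Lambda+1$.*

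*(ii) (Balas, 1998.) Suppose that $U$ polytopes are affine images of polyhedra with at most $\Lambda$ inequalities each. Then the convex hull of their union is an affine image of a polyhedron with at most $U(\Lambda+1)$ inequalities.*

*Proof.* For (i), Farkas' lemma writes each $\psi_\xi$, on the polyhedron, as a nonnegative combination of the $\Lambda$ slacks and the constant $1$.

For (ii), discard the empty polyhedra and give each remaining one its own variables. Multiply the constants in its constraints and in its map by a weight $\lambda_u\ge0$. Require $\sum_u\lambda_u=1$ and add the images. A piece with weight zero contributes the image of a recession direction, which is zero by boundedness. ∎

### B.2 Proofs of Theorem 1 and Corollary 1

We use the following form of the PCP theorem (Feige, 1998, Proposition 2.1.2). Consider formulas with three distinct variables in each clause and each variable in exactly five clauses. For some $\zeta\in(0,1)$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment fails at least a fraction $\zeta$ of the clauses.

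Such a formula on $k$ variables is a system with binary alphabets, in which each test requires a clause to have at most two false literals. Put $V=\lceil5\zeta k/3\rceil$ and $h=\lceil V/5\rceil$, so that $\zeta k/3\le h\le k$. By Lemma 3,
$$\Phi(0)\ge h,\qquad \min\Phi=0\ \text{ if satisfiable},\qquad \min\Phi\ge h\ \text{ otherwise}. \tag{2}$$

**The market.** Include the module, with position $x$. Send its rejected queue students to a new gate with threshold $0$ and size $h$. This gate rejects $\min\{h,\Phi(x)\}$ units.

Include also a mirror copy on separate programs, with position $x'$. It uses the walks $-w_i$ and the integers $-\tau_t-1$ in Lemma 2. Since $[1-z]_1=1-[z]_1$, its gates reject $|T|-\Phi(x')$ units in total. Send these to a new gate with threshold $|T|-h\ge0$ and size $h$. This gate rejects $h-\min\{h,\Phi(x')\}$ units.

Both new gates have destination $Y_1$, which therefore receives
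$$y=h+\min\{h,\Phi(x)\}-\min\{h,\Phi(x')\}\in[0,2h]$$
units. Pad the market so far to $n_0$ units, half of each gender. Since $n_0=O(k)$, we have $n_0\le C_1h$ for an absolute constant $C_1$.

Let $L$ be the least even integer with $L\ge C_1/\varepsilon$. Append gates $Y_1,\dots,Y_L$ of threshold $0$ and size $2h$. The destination of $Y_l$ is $Y_{l+1}$, and $Y_L$ has none. The odd queues are women and the even queues are men. The STEM programs are the $Y_l$ with $l$ even.

By (1), each $Y_l$ rejects $y$ units. Thus STEM enrolls $(L/2)(2h-y)$ units of men and $(L/2)y$ units of women, and
$$\theta=\frac{2hL}{n_0+2hL}\Big(1-\frac yh\Big). \tag{3}$$
The first factor is the population share of these $L$ queues. It is at least $1-\varepsilon$.

**The two cases.** The observed matching has $x=x'=0$. By (2), it has $y=h$ and a gap of zero.

In the unsatisfiable case, $y=h$ throughout $\mathcal D$. The gap is then always zero, and every student in the $L$ queues is settled. This is case (a).

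In the satisfiable case, choose $x$ with $\Phi(x)=0$ and $x'=0$ to obtain $y=0$. Exchanging the two choices gives $y=2h$. Every student in the $L$ queues has different assignments in these two matchings. With (3), this is case (b).

The reduction takes polynomial time for $M=1$, and the bounds just computed do not depend on $M$.

**Capacity changes.** Fix an admissible profile. By Lemma 4, adding or removing one seat changes the STEM status of at most $2(L/2)=L$ students. It therefore moves $\theta$ by at most $2L/N$. With $\eta=\varepsilon/(2L)$, changing $\eta N$ seats moves $\theta$ by at most $\varepsilon$ for every profile. The same holds for the minimum and the maximum over profiles. ∎

**Corollary 1.** In case (b), a valid interval must contain $[-1+\varepsilon,1-\varepsilon]$, and a correct rule can fix at most $\varepsilon N$ students. Suppose that the procedure, or the rule, behaved in this way in only finitely many markets of case (a). Running it and consulting a finite table would then distinguish the two cases in polynomial time. ∎

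### B.3 Proof of Proposition 1

For each $j$, choose a cutoff $c_j$ among the $N$ counterfactual scores at $j$ and $-\infty$. Let $F_\omega(c)$ contain $0$ and the programs whose cutoffs $\omega$ reaches. Let $\mathcal D(c)$ be the set of matchings in which each student receives a $\succ^P_\omega$-maximal element of $F_\omega(c)$, and each program with a finite cutoff is full.

Every $d\in\mathcal D$ lies in $\mathcal D(c)$ for its own cutoffs. Conversely, let $d\in\mathcal D(c)$. Extend each $\succ^P_\omega$ so that the only options above the student's assignment are those already above it in $\succ^P_\omega$. None of them lies in $F_\omega(c)$, so each is filled by students with higher scores. Hence $d\in\mathcal D$.

Thus $\mathcal D$ is the union of $(N+1)^J$ sets $\mathcal D(c)$. Each is the set of integer points of an integral transportation polytope with at most $N(J+1)+J$ inequalities. Lemma 5(ii) gives the formulation. ∎

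### B.4 Proofs of Theorem 2 and Corollary 2

We use two published results. For $f:\{-1,1\}^n\to\mathbb R_{\ge0}$, let $\deg f$ be its degree as a multilinear polynomial. Let $\deg_+f$ be the least $p$ such that $f$ is a sum of nonnegative functions of at most $p$ variables each. The expectation $\mathbb E$ is uniform.

**Fact 1 (Grigoriev, 2001; Schoenebeck, 2008).** There is $\kappa>0$ such that, for all large $n$, there is a family of at most $n/\kappa$ equations $z_iz_jz_l=\pm1$, each on three distinct variables, with two properties.

- The fraction $\operatorname{val}(z)$ of satisfied equations is at most $3/4$ for every $z\in\{-1,1\}^n$.
- There is a linear functional $\tilde{\mathbb E}$ on polynomials of degree at most $\kappa n$ with $\tilde{\mathbb E}1=\tilde{\mathbb E}\operatorname{val}=1$. It is nonnegative on every nonnegative function of at most $\kappa n$ variables.

**Fact 2 (Kothari, Meka and Raghavendra, 2017, Theorem 1.7 of the arXiv version).** For $a,b\in\{0,1\}^\ell$, let $g(a,b)=(-1)^{a_1+b_1+\sum_pa_pb_p}$. For $\sigma,\xi\in(\{0,1\}^\ell)^n$, write $g(\sigma,\xi)=(g(\sigma_i,\xi_i))_{i\le n}$. There are constants $c_0,C_0>0$ such that, if $f\ge0$, $\mathbb Ef=1$ and $\ell\ge C_0\log n$, then
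$$\operatorname{rank}_+\big(f(g(\sigma,\xi))\big)_{\sigma,\xi}\ \ge\ 2^{\,c_0\ell\,(\deg_+(f+1/n)-8\deg f)} .$$

**Lemma 6.** *Fix an integer $r\ge1$ and $\rho\in[(3/4)^r,1)$. For all large $n$ and all $\ell\ge C_0\log n$, the matrix $\big(\rho-\operatorname{val}(g(\sigma,\xi))^r\big)_{\sigma,\xi}$ has nonnegative rank at least $2^{c_0\kappa\ell n/2}$.*

*Proof.* The function $\rho-\operatorname{val}^r$ is nonnegative. Since $\mathbb E\operatorname{val}=1/2$, its mean lies in $(0,1]$. Divide by the mean to obtain $f$, which has degree at most $3r$.

Let $\chi_e$ indicate that equation $e$ holds. Each $\tilde{\mathbb E}\chi_e$ is at most $1$ and their average is $1$, so all equal $1$. The function
$$\chi_{e_1}\cdots\chi_{e_r}-1+\sum_{p=1}^r(1-\chi_{e_p})$$
is nonnegative and depends on at most $3r$ variables. Hence $\tilde{\mathbb E}(\chi_{e_1}\cdots\chi_{e_r})\ge1$. Averaging over tuples gives $\tilde{\mathbb E}\operatorname{val}^r\ge1$.

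It follows that $\tilde{\mathbb E}(f+1/n)\le\rho-1+1/n<0$ for large $n$. Therefore $\deg_+(f+1/n)>\kappa n$, and Fact 2 gives the claim once $\kappa n\ge48r$. ∎

**Part (i).** Identify $\{0,1\}^\ell$ with $\{0,\dots,2^\ell-1\}$. Form a system with variables $\sigma_1,\dots,\sigma_n$ over this alphabet. For each equation $e$ of Fact 1, add a variable $\sigma_e$ whose symbols are triples. Add six *consistency tests*, which require each entry of $\sigma_e$ to be at most, and at least, the corresponding $\sigma_i$.

By Lemma 3, the module has $O(n)$ programs and $O(n2^{4\ell})$ students. Its gates have no destinations. Given $J$ and $N$, choose
$$n=\lfloor J/C_2\rfloor,\qquad \ell=\lfloor(\log_2N)/5\rfloor,$$
where the constant $C_2$ is large enough that at most $J$ programs are used. If $C$ is large, $J\ge C$ and $N\ge J^C$, then the module has at most $N$ students and Lemma 6 applies. Pad the market to exactly $J$ programs and $N$ students.

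On $\mathcal D$, the number $\Phi$ of rejected queue students is a nonnegative affine function of $d$. By Lemma 3(ii), each matching with $\Phi=0$ encodes a vector $\sigma=(\sigma_1,\dots,\sigma_n)$ together with its consistent triples. Every $\sigma$ is encoded by some such matching.

By Lemma 1(i), the indicator that selector $e$ is at position $p$ is $d_{b_{ep},B_e}-d_{b_{e,p+1},B_e}$ for $1\le p<m_e$. Every function of the symbol $\sigma_e$ is therefore linear in $d$ on the matchings with $\Phi=0$. In particular, for each $\xi$ there is an affine function $\psi_\xi$ such that
$$\psi_\xi(d)=3/4-\operatorname{val}(g(\sigma,\xi))\ge0$$
whenever $\Phi(d)=0$ and $d$ encodes $\sigma$.

Take an exact formulation of size $\Lambda$ and add the equation $\Phi=0$. Its image becomes the convex hull of the matchings with $\Phi=0$, on which every $\psi_\xi$ is nonnegative. Lemma 5(i) and Lemma 6, with $r=1$ and $\rho=3/4$, give
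$$\Lambda+1\ge2^{c_0\kappa\ell n/2}.$$
Since $\ell n$ is at least a constant multiple of $J\log_2N$, part (i) follows.

**Part (ii).** Choose $r$ with $(3/4)^r\le\varepsilon$, and let $\ell=\lceil C_0\log n\rceil$. Use the same variables as in part (i).

A *query* is an $r$-tuple of equations together with values $\xi_i$ for the variables that occur in them. For fixed $r$, there are polynomially many queries in $n$. Give each query its own copy of every consistency test and of every flag. Give it also one test requiring that none of its $r$ equations fails, where equation $e$ is evaluated by applying $g$ to the entries of $\sigma_e$ and the query's values. The number of failures is a sum of functions of single variables $\sigma_e$, so this test has the form required in Section 3.3.

Modify the walks so that all copies of a variable's flag start at $1$. At each symbol, the walk lowers these copies one at a time and then raises them all before it moves on. Apply Lemma 2.

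For each query, add a STEM gate with threshold $0$, size $1$ and no destination. Make it the destination of all the test and flag gates of that query. Call its queue student the query's *witness*. She enrolls in STEM exactly when none of those gates rejects its queue student. The market has $N\le n^{C_3}$ students, where $C_3$ depends on $\varepsilon$.

For each $\xi$, let $\Gamma_\xi$ be the group of witnesses whose queries agree with $\xi$. It has one member for each $r$-tuple of equations.

Suppose that some witness enrolls in STEM under $d\in\mathcal D$. Then every variable has a lowered flag, so every walk is at a symbol. Her consistency tests pass, so these symbols come from a single $\sigma$. A member of $\Gamma_\xi$ can enroll only if $g(\sigma,\xi)$ satisfies all her equations. The STEM share of $\Gamma_\xi$ is thus at most
$$\operatorname{val}(g(\sigma,\xi))^r\le\varepsilon .$$
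For each $\sigma$, the position that encodes $\sigma$ with all flags lowered attains $\operatorname{val}(g(\sigma,\xi))^r$ for every $\xi$. At $x=0$ the share is zero. The sharp bounds therefore lie in $[0,\varepsilon]$, and every valid interval contains $0$.

Suppose that a formulation of size $\Lambda$ gives an upper bound of at most $1-\varepsilon$ for every $\Gamma_\xi$. Apply Lemma 5(i) to $1-\varepsilon$ minus the shares, and Lemma 6 with $\rho=1-\varepsilon$. For large $n$,
$$\Lambda\ge2^{c_0\kappa\ell n/2}-1\ge2^n\ge2^{N^{1/C_3}} .$$
Every smaller formulation thus has bounds that contain $[0,1-\varepsilon]$ for some $\Gamma_\xi$. ∎

**Corollary 2.** Fixing the binary variables leaves at most $2^\beta$ polyhedra with $\Lambda$ inequalities each. Sharpness for every $\gamma$ implies that their images are bounded and have convex hull $\operatorname{conv}\mathcal D$. By Lemma 5(ii) and Theorem 2(i), $2^\beta(\Lambda+1)\ge N^{cJ}$. ∎

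### B.5 Proof of Theorem 3

Consider 3-SAT with $n$ variables and $m$ clauses, and put $n'=n+2m$. Under ETH, there is $\delta>0$ such that this problem cannot be solved in time $O(2^{\delta n'})$ (Impagliazzo, Paturi and Zane, 2001).

Give each clause two slack bits. The clause holds exactly when its number of true literals, plus its slack bits, can be made equal to $3$. The left side of each such equation lies in $\{0,\dots,5\}$.

Let $k=\lfloor J/11\rfloor$. Divide the $n'$ bits into $k$ groups of nearly equal size, and treat each group as one variable. Divide the clauses into $k$ groups in the same way, and combine the equations of each group as the digits of one equation in base $6$. There are no carries, so the combined equation is equivalent to its parts. Each combined equation gives two tests.

This system is satisfiable exactly when the formula is. Its alphabets have size at most $2^{\lceil n'/k\rceil}$, and we may take $W=6^{\lceil n'/k\rceil}$. Its module has $5k$ programs and $O(k^2\,12^{\lceil n'/k\rceil})$ students. By Lemma 3, statement (2) holds with $h=1$.

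**Part (i).** Use the market of Section B.2 with $h=1$ and $L=2$. It has $10k+K+2$ programs, which is at most $J$ for large $J$. By (3), the gap is point identified exactly when the formula is unsatisfiable.

**Part (ii).** Use one copy of the module. Send its rejected queue students to a gate with threshold $0$ and size $1$. The queue student $\omega^*$ of this gate has a new program $Y$ as her second choice, so she applies to $Y$ exactly when $\Phi(x)\ge1$. Pad the market so far to $n_0$ students, half of each gender, and call these students *early*.

Let $H=\lceil n_0/\varepsilon\rceil$. Program $Y$ has $H$ seats and is the only STEM program. Another new program $Y'$ has $H$ seats and GPA weight $0.4$. Append $H$ men who list $Y',Y$ and $H$ women who list $Y,Y'$, and call them *late*. Choose their indices so that each man's exceeds each woman's by an amount strictly between $1$ and $2$.

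Both before and after the reform, all programs rank early students above late students. Among late students, $Y$ ranks the men first and $Y'$ ranks the women first.

We claim that, in any stable matching, the early students are assigned by serial dictatorship in the order of the common score. Suppose that this holds for a student's predecessors, and let $j$ be her favorite option among those they have not filled. Provided $j\ne Y'$, she must receive $j$. Otherwise, $j$ has an empty seat or enrolls a lower-ranked student, and she blocks.

Before the reform, the proviso holds because no early student lists $Y'$. Hence $Y'$ is feasible for every mover, and the movers' infeasible programs are those in the proof of Lemma 1. After the reform, movers prefer their open $B_i$ to $Y'$, and the other early students find $Y'$ unacceptable. This proves the claim. The description in Lemma 1 therefore applies to the early students, and none of them blocks when assigned in this way. It remains to assign the late students.

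- *Suppose that $\omega^*$ takes a seat at $Y$.* The $2H$ late students compete for $2H-1$ seats, so someone is unmatched. This cannot be a woman, because only $H-1$ late students could outrank her at $Y'$. Hence a man is unmatched. The remaining $H-1$ seats at $Y$ must then be held by men who outrank him, and all women are at $Y'$. STEM enrollment is uniquely determined. Since $\Phi(0)\ge1$, it equals the observed enrollment.

- *Suppose that $\omega^*$ does not apply to $Y$.* It is stable to give every late student her first choice. It is also stable to give every late student her second choice, since each program then holds the late students it ranks first. The resulting gaps are $\mp2H/(n_0+2H)$, whose absolute value is at least $1-\varepsilon$.

If the formula is unsatisfiable, only the first case occurs. If it is satisfiable, the second also occurs. These are the two alternatives in part (ii).

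**Running time.** Pad either market to exactly $J$ programs. For large $J$ we have $k\ge J/12$. Hence $N=O(2^{44n'/J})$, with a constant that depends on $J$ and $\varepsilon$. The construction takes time polynomial in $N$ and $n'$, with a degree independent of $J$. This is $O(2^{\delta n'})$ for large $J$. With $c=\delta/44$, an $O(N^{cJ})$ algorithm for either task would solve 3-SAT in time $O(2^{\delta n'})$, a contradiction. ∎

### B.6 Proof of Proposition 2

Let $H=\lceil12J^2/\varepsilon\rceil$. If $H>N$, use Proposition 1. Otherwise, divide the students, in order of score, into $H$ consecutive batches of size at most $2N/H$.

Choose for each program a *closing batch* $\beta_j\in\{1,\dots,H+1\}$. Call a batch *critical* if it equals some $\beta_j$. Consider the matchings that satisfy three conditions.

1. Program $j$ enrolls nobody from a batch later than $\beta_j$.
2. Program $j$ is full if $\beta_j\le H$.
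3. A student in a noncritical batch $\beta$ receives a $\succ^P_\omega$-maximal element of $O_\beta=\{0\}\cup\{j:\beta_j>\beta\}$.

Optimizing over these matchings is a transportation problem. We report the most extreme value over all $(H+1)^J$ choices of closing batches.

**Validity.** For $d\in\mathcal D$, let $\beta_j$ be the batch in which $j$ fills, or $H+1$ if it never does. Throughout a noncritical batch $\beta$, the open options are exactly $O_\beta$. Hence $d$ satisfies all three conditions.

**Accuracy.** Let $d$ satisfy the conditions. For each noncritical student, choose an admissible order in which her assignment is her favorite element of $O_\beta$. Choose any admissible order for each critical student.

Delete the critical students and the seats they hold under $d$. The serial dictatorship in the reduced market reproduces $d$, by induction along the order. Indeed, a student's assigned option still has a seat at her turn. Every program outside $O_\beta$ has $\beta_j<\beta$, so it has been filled by earlier students.

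There are $s\le2JN/H$ critical students. Restore their seats, and then the students themselves, one at a time. The result is a matching $d'\in\mathcal D$. By Lemma 4, it differs from $d$ for at most
$$s+2Js\le6J^2N/H$$
students. Each of them changes the objective by at most $2\max|\gamma_{\omega j}|$. The objective values of $d$ and $d'$ therefore differ by at most $\varepsilon N\max|\gamma_{\omega j}|$. ∎
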